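# The Worst-Case Cost of Learning a Toolkit under Perfect Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker repeatedly rents a subset of $n$ tools and observes only the values of the tools she rents. Gross rewards lie in $[0,1]$. Francetich (2014) shows that her average loss, relative to knowing the distribution of values, vanishes as her discount factor $\alpha$ tends to one. Treating bundles as arms bounds this loss by $\sqrt{2^n(1-\alpha)}$, up to factors polynomial in $n$. I show that, when she uses only her best tool, a prior-free heuristic lowers the base from $2$ to $4/3$, whatever the dependence among tools. If, in addition, the joint distribution is at most a fixed multiple $L>1$ of the product of its marginals, the best possible base as $\alpha\to1$ is exactly $5/4$. For general submodular rewards, the base $2$ cannot be lowered. The exact base for the best-tool reward under unrestricted dependence remains open, between $5/4$ and $4/3$.

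**Keywords:** Multi-armed bandits, dependent arms, prior-free heuristics, minimax regret

**JEL Classification Numbers:** C44, D81, D83

## 1 Introduction

### 1.1 Overview

Consider a firm that chooses each period which of $n$ experts to retain. It pays all those it retains, sees their work, and sells the best report. The quality of the reports follows an unknown joint distribution. The firm can learn how a group of experts performs together only by paying for that group.

Francetich (2014) formulates this problem and establishes two limit results. A Bayesian decision maker approaches the full-information payoff as she becomes patient (his Proposition 4). A prior-free heuristic chooses the best bundle with limiting frequency one (his Proposition 8). Neither result says how much patience is needed.

There are $2^n$ bundles, and even weak dependence can hide the best one from anyone who does not carry all of its tools at once. One might therefore expect the required horizon to grow like $2^n$. For general submodular rewards, it does.

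The main finding of this paper is that perfect substitution makes the problem exponentially easier. As $\alpha\to1$, the worst-case loss behaves like $\sqrt{\Gamma_n(1-\alpha)}$. Up to factors polynomial in $n$, the coefficient is as follows.

| Gross reward | Dependence among tools | $\Gamma_n$ |
|---|---|---|
| Any monotone submodular function | Unrestricted | $2^n$ |
| Value of the best tool | Unrestricted | Between $(5/4)^n$ and $(4/3)^n$ |
| Value of the best tool | At most $L$ times the product of the marginals, $L>1$ fixed | $(5/4)^n$ |

The upper bounds are attained by explicit heuristics that use neither the prior nor the discount factor.

The savings come from splitting the reward of a bundle into interaction terms, one for each of its subsets. Terms involving many tools are rarely observed, but under perfect substitution they are exponentially small. Terms involving few tools are shared by many bundles. The difficulty is that the decision maker cannot design her sample freely, since she must spend nearly all her time on bundles that look good. The key estimate, Lemma 2, therefore bounds average sampling error for *every* distribution of play.

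### 1.2 Related literature

The model is that of Francetich (2014), developed further in Francetich and Kreps (2020a,b). For a fixed finite set of candidate distributions, Agrawal, Teneketzis, and Anantharam (1989) obtain logarithmic regret; see also Graves and Lai (1997). Their constants depend on the candidates and are not bounded uniformly over priors.

Uniform bounds follow from treating bundles as separate arms, which gives regret of order $\sqrt{2^nT}$ over $T$ periods (Auer et al., 2002; Audibert and Bubeck, 2010). A bundle also reveals the rewards of its subsets, so the theory of feedback graphs applies (Mannor and Shamir, 2011; Alon et al., 2015; Kocák and Carpentier, 2023). At long horizons, that theory replaces the number of arms by the independence number of the graph. Here this number is $\binom{n}{\lfloor n/2\rfloor}$, so the base is still $2$. These are the best earlier square-root bounds that I know for dependent tools.

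Bounds polynomial in $n$ are available when tools are independent (Chen et al., 2016; Hu and Ghuge, 2026). They are also available when the benchmark is only an approximation to the best bundle (Pasteris et al., 2024).

The closest work is Simchowitz, Jamieson, and Recht (2016). They study the identification of the best $k$ out of $n$ dependent binary arms, without costs. By planting a biased parity, they obtain a lower bound proportional to $\binom nk4^{-k}$ when each chosen value is observed. They report knowing no general upper bound that matches it. My lower bounds adapt their construction. The principal contribution here is the upper bounds, which account for the rewards forgone while learning.

The heuristics draw on familiar ideas: inverse-probability weighting (Horvitz and Thompson, 1952), expansion into interaction terms (Hoeffding, 1948), and exponential weights with optimistic scores (Auer et al., 2002). Berrett (2024) uses related expansions to estimate means from incomplete data.

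### 1.3 Outline of the paper

Section 2 sets up the model. Section 3 bounds the loss of an optimal strategy. Section 4 describes the heuristics, and Section 5 states their guarantees. Section 6 discusses what is left open. Proofs are collected in the Appendix.

## 2 Problem Formulation

The set $X$ contains $n$ tools. Tool $x$ has a known cost $c_x>0$, and $c(a):=\sum_{x\in a}c_x$. Value profiles lie in a finite set $V=\times_xV_x$, where $0\in V_x\subseteq\mathbb R_+$. The profiles $v_0,v_1,\ldots$ are independent draws from an unknown $\mu\in\Delta(V)$.

In period $t$, the decision maker selects $a_t\subseteq X$, possibly at random. She then observes $(v_{xt})_{x\in a_t}$ and earns
$$W(\nu(a_t,v_t))-c(a_t).$$
Here $\nu(a,v)$ sets the coordinates of $v$ outside $a$ to zero. The known function $W$ is non-decreasing and submodular, with $W(0)=0$. Units are chosen so that $W\le1$.

Two specifications from Francetich (2014) are of special interest.

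- Under *total perfect substitution*, $V\subseteq[0,1]^n$ and $W(\nu(a,v))=\max_{x\in a}v_x$, with $\max\emptyset:=0$.
- Under *perfect substitution within $m$ classes*, $X$ is partitioned into non-empty sets $X_1,\ldots,X_m$. The gross reward is a function of the $m$ numbers $\max_{x\in a\cap X_j}v_x$.

**Definition 1.** *For $L\ge1$, a distribution $\mu$ with marginals $\mu_x$ is **$L$-dependent** if $\mu(v)\le L\prod_x\mu_x(v_x)$ for all $v\in V$.*

Independence is the case $L=1$.

Let $u(a,\mu):=E^\mu W(\nu(a,v))$ and $r(a,\mu):=u(a,\mu)-c(a)$. Write
$$r^*(\mu):=\max_a r(a,\mu),\qquad \Delta(a,\mu):=r^*(\mu)-r(a,\mu).$$
A bundle is *objectively optimal* if its gap $\Delta(a,\mu)$ is zero. Ties are allowed. The *loss* of a strategy $\sigma$ is
$$\ell_\alpha(\sigma,\mu):=(1-\alpha)\,E^{\sigma,\mu}\sum_{t\ge0}\alpha^t\Delta(a_t,\mu).$$

For a finitely supported prior $\pi$, let $w^*_\alpha(\pi)$ be $1-\alpha$ times the highest attainable expected discounted payoff. The *Bayes loss* is
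$$\ell^*_\alpha(\pi):=\sum_\mu\pi(\mu)r^*(\mu)-w^*_\alpha(\pi)=\inf_\sigma\sum_\mu\pi(\mu)\,\ell_\alpha(\sigma,\mu).$$
Proposition 4 of Francetich (2014), with the full-information payoff averaged under the prior, says that $\ell_\alpha^*(\pi)\to0$ for each fixed $\pi$.

## 3 Optimality and Rates of Convergence

The main result gives rates that are uniform over priors, costs, and value sets. Part (d) is the standard bandit bound, included for comparison.

**Proposition 1.** *The following hold for all costs, all finitely supported priors $\pi$, and all $\alpha\in(0,1)$.*

*(a) Under total perfect substitution,*
$$\ell^*_\alpha(\pi)\le25\sqrt{n\,(4/3)^n(1-\alpha)}.$$
*Under perfect substitution within $m$ classes, this bound holds after multiplication by $(2n/m)^m$.*

*(b) Under total perfect substitution, if every distribution in the support of $\pi$ is $L$-dependent,*
$$\ell^*_\alpha(\pi)\le35\sqrt{Ln\,(5/4)^n(1-\alpha)}+12n^3(1-\alpha)\ln^2\frac{3n}{1-\alpha}.$$

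*(c) Let $1\le k\le n/7$. Under total perfect substitution, if every distribution in the support of $\pi$ has an objectively optimal bundle of at most $k$ tools,*
$$\ell^*_\alpha(\pi)\le37\,e^{2k^2/n}\sqrt{k\ln(en/k)\binom nk4^{-k}(1-\alpha)}.$$

*(d) For every $W$, $\ \ell^*_\alpha(\pi)\le18\sqrt{n\,2^n(1-\alpha)}$.*

The next proposition limits what any strategy can achieve, even when the tools are nearly independent.

**Proposition 2.** *Let $n\ge6$ and $0<1-\alpha\le8^{-n}$. In both parts, tools have equal costs and the prior, which depends on $\alpha$, is supported on $(1+2^{-n})$-dependent distributions.*

*(a) For each $1\le k\le n-1$, there are a problem with total perfect substitution and a prior $\pi$ such that all objectively optimal bundles have $k$ tools and*
$$\ell^*_\alpha(\pi)\ge\frac1{32}\sqrt{\binom nk4^{-k}(1-\alpha)}.$$
*For some such $k$, $\binom nk4^{-k}\ge(5/4)^n/(n+1)$.*

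*(b) There are a problem in which $W$ is a non-decreasing concave function of $\sum_xv_x$ and a prior $\pi$ such that*
$$\ell^*_\alpha(\pi)\ge\frac1{256n^2}\sqrt{\frac{2^n(1-\alpha)}{n+1}}.$$

These problems involve ties. An arbitrarily small perturbation of the costs removes the ties and changes the Bayes loss by an arbitrarily small amount.

For a class of problems and priors with $n$ tools, define
$$\Gamma_n:=\limsup_{\alpha\to1}\ \frac{\sup\,\ell^*_\alpha(\pi)^2}{1-\alpha},$$
where the supremum is over the class. Taking $n$th roots in the two propositions gives the following.

**Corollary 1.**

*(a) Under total perfect substitution with $L$-dependent distributions, for any fixed $L>1$, $\ \Gamma_n^{1/n}\to5/4$.*

*(b) Under total perfect substitution with unrestricted dependence, every limit point of $\Gamma_n^{1/n}$ lies in $[5/4,4/3]$. The same is true for the class of problems with perfect substitution within $m=o(n)$ classes.*

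*(c) Over all non-decreasing submodular $W$ with $W(0)=0$ and $W\le1$, $\ \Gamma_n^{1/n}\to2$.*

When optimal bundles are small, the bounds nearly meet without any restriction on dependence. For $k\le\min\{\sqrt n,n/7\}$, Propositions 1(c) and 2(a) differ by a factor of order $\sqrt{k\ln(en/k)}$.

## 4 Some Heuristics

### Evaluating bundles through their parts

**Example 1.** With two tools whose values are $0$ or $1$,
$$\max\{v_x,v_{x'}\}=\tfrac34+\tfrac12\left(v_x-\tfrac12\right)+\tfrac12\left(v_{x'}-\tfrac12\right)-\left(v_x-\tfrac12\right)\left(v_{x'}-\tfrac12\right).$$
Only the last term requires carrying both tools, and its absolute value is $1/4$.

In general, a *decomposition* is an identity
$$W(\nu(a,v))=\kappa+\sum_{S\subseteq a}\varphi_{a,S}(v),\tag{1}$$
where $\kappa$ is a constant and $\varphi_{a,S}$ depends only on the values of the tools in $S$.

Under total perfect substitution, let $z_x(y):=I(v_x\le y)$, so that
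$$\max_{x\in a}v_x=1-\int_0^1\prod_{x\in a}z_x(y)\,dy.$$
Choose step functions $f_x:[0,1]\to[0,1]$, called *centers*. Writing $z_x=f_x+(z_x-f_x)$ and expanding gives (1), with $\kappa=1$ and
$$\varphi_{a,S}(v)=-\int_0^1\prod_{x\in a\setminus S}f_x(y)\prod_{x\in S}\big(z_x(y)-f_x(y)\big)\,dy.\tag{2}$$
If all centers equal $1/2$, then
$$|\varphi_{a,S}(v)|\le B\,2^{-|a|}\quad\text{for all }a,\ S\subseteq a,\text{ and }v,\tag{3}$$
with $B=1$. For substitution within $m$ classes, Lemma 1 supplies a decomposition satisfying (3) with $B=(2n/m)^m$.

Suppose the decision maker draws her bundle $b$ from a distribution $p$ with full support on a family $\mathcal A$. She carries all of $S$ with probability
$$P(S):=\sum_{b\supseteq S}p(b).$$
For each $a\in\mathcal A$, including bundles she did not choose, she can compute
$$g_a:=\kappa+\sum_{S\subseteq a\cap b}\frac{\varphi_{a,S}(v)}{P(S)}.\tag{4}$$

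### Revising choices

The heuristic is specified by a family $\mathcal A$, a number $\Lambda\ge\ln|\mathcal A|$, a number $D\ge1$, and *uncertainty indices* $q_a\ge1$ that are computed from $p$.

**Shared-evidence heuristic.** *Play proceeds in terms $j=0,1,2,\ldots$, and term $j$ lasts $2^j$ periods. At the start of term $j$, make $p$ uniform on $\mathcal A$ and set $\eta:=\sqrt{\Lambda/(D2^j)}$. In each period:*

1. *Draw a bundle from $p$ and compute $g_a$ and $q_a$ for every $a\in\mathcal A$.*
2. *Let $\bar g_a$ be the point of $[-\frac1{2\eta},\frac1{2\eta}]$ nearest to $g_a$, and assign the score*
$$\hat g_a:=\begin{cases}\bar g_a+\eta q_a/2&\text{if }\eta q_a\le1,\\ 1&\text{otherwise.}\end{cases}$$
3. *Multiply each $p(a)$ by $\exp\{\eta(\hat g_a-c(a))\}$ and normalize.*

There is one version for each part of Proposition 1. Unless stated otherwise, $\mathcal A=\{a:c(a)\le1\}$ and $\Lambda=n\ln2$. This family contains every objectively optimal bundle, because a bundle costing more than $1$ is worse than $\emptyset$.

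**Version (a): unrestricted dependence.** Use a decomposition satisfying (3), and set
$$q_a=1+B^2\sum_{S\subseteq a}\frac{3^{-|S|}}{P(S)},\qquad D=2B^2(4/3)^n.$$

**Version (b): bounded dependence.** Precede term $j$ with a probation of
$$N_j:=\lceil2n^2\ln(2n\cdot2^j)\rceil$$
periods, during which $X':=\{x:c_x\le1\}$ is carried. Let $\hat F_x$ be the empirical distribution function of $v_x$ in that probation. During the term, use (2) with
$$f_x=\frac{\hat F_x+1/(2n)}{1+1/n},\qquad q_a=1+eL\sum_{S\subseteq a}\frac{4^{-|S|}}{P(S)},\qquad D=4L(5/4)^n.$$

**Version (c): small bundles.** Restrict $\mathcal A$ further to bundles of at most $k$ tools. Let $\Lambda=k\ln(en/k)$ and $\lambda=(n-k+1)/(2k)$. Use (2) with centers $1/2$, and set
$$q_a=1+\Big(\frac{1+\lambda}4\Big)^k\sum_{S\subseteq a}\frac{\lambda^{-|S|}}{P(S)},\qquad D=3e^{3k^2/n}\binom nk4^{-k}.$$

**Version (d): separate arms.** Replace (4) by $g_a=I(b=a)W(\nu(a,v))/p(a)$. Set $q_a=1/p(a)$ and $D=2^n$.

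## 5 Evaluating Heuristics: Formal Guarantees

The bounds in Proposition 1 hold distribution by distribution, and one strategy serves for all discount factors.

**Proposition 3.** *Fix one of parts (a)–(d) of Proposition 1, and let $\sigma$ be the corresponding version of the shared-evidence heuristic. Suppose that the problem and the true distribution $\mu$ satisfy the hypotheses of that part. Then $\ell_\alpha(\sigma,\mu)$ obeys the bound in that part for every $\alpha\in(0,1)$. Moreover, the fraction of periods in which $\sigma$ selects an objectively optimal bundle converges to one almost surely.*

The last property is the one that Francetich (2014) obtains for his simulated-annealing heuristic. Here it comes with a uniform rate. By Proposition 2, the order $\sqrt{1-\alpha}$ cannot be improved, even by a Bayesian who optimizes exactly.

## 6 Remaining Work and Conclusion

Perfect substitution lowers the exponential cost of learning, because evidence on overlapping bundles can be pooled. Under bounded dependence, the resulting base is exactly $5/4$. I have not determined the base under unrestricted dependence. The orthogonality argument behind $5/4$ is unavailable there, and the inequality that replaces it yields $4/3$.

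The results concern information and very patient decision makers. The heuristics keep a weight for each bundle, so their computational cost is exponential in $n$. Version (b) requires knowing $L$, and version (c) requires knowing $k$. At shorter horizons, trying all tools and then committing can give a better guarantee. The worst-case loss between these two regimes remains to be characterized.

## Appendix

**Lemma 1.** *Under perfect substitution within $m$ classes, there is a decomposition satisfying (3) with $B=(2n/m)^m$.*

*Proof.* Rank tools by realized value, breaking ties by a fixed order. Let $\mathcal E(a)$ consist of the subsets of $a$ that contain exactly one tool from each class that $a$ meets. Then
$$|\mathcal E(a)|\le\prod_j|X_j|\le(n/m)^m.$$

For $E\in\mathcal E(a)$ and $x\in a\setminus E$, let $\xi^E_x=1$ if $x$ ranks below the member of $E$ in its class, and let $\xi^E_x=-1$ otherwise. Exactly one $E$ has $\xi^E_x=1$ for all $x\in a\setminus E$. That set has the same gross reward as $a$. Hence
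$$W(\nu(a,v))=\sum_{E\in\mathcal E(a)}W(\nu(E,v))\prod_{x\in a\setminus E}\frac{1+\xi_x^E}2.$$
Expanding gives (1), with $\kappa=0$ and
$$\varphi_{a,S}(v)=\sum_{E\in\mathcal E(a),\,E\subseteq S}2^{|E|-|a|}\,W(\nu(E,v))\prod_{x\in S\setminus E}\xi_x^E.$$
This depends only on values in $S$. Its absolute value is at most $(n/m)^m2^{m-|a|}$. □

Let $F_x$ be the distribution function of $v_x$. Call a probation *accurate* if $\sup_y|\hat F_x(y)-F_x(y)|\le1/(2n)$ for every $x\in X'$.

**Lemma 2.** *Consider any version under its hypotheses, with the centers in version (b) fixed by an accurate probation. Let $p$ be any distribution with full support on $\mathcal A$, and let $b\sim p$ and $v\sim\mu$ be independent. Then, for all $a\in\mathcal A$,*
$$Eg_a=u(a,\mu),\qquad Eg_a^2\le q_a,\qquad\text{and}\qquad\sum_{a'\in\mathcal A}p(a')q_{a'}\le D.\tag{5}$$

*Proof.* Version (d) is immediate. In the other versions, $P(S)\ge p(a)>0$ for $S\subseteq a$, and $E\,I(S\subseteq b)=P(S)$. Unbiasedness therefore follows from (1). Since $u(a,\mu)\in[0,1]$,
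$$Eg_a^2\le1+\operatorname{Var}g_a\le1+E(g_a-\kappa)^2.\tag{6}$$
For every $\lambda>0$, exchanging the order of summation gives
$$\sum_ap(a)\sum_{S\subseteq a}\frac{\lambda^{-|S|}}{P(S)}=\sum_{S:\,P(S)>0}\lambda^{-|S|}\le(1+1/\lambda)^n.\tag{7}$$

*Version (a).* By (3) and the Cauchy–Schwarz inequality, for every $\lambda>0$,
$$(g_a-\kappa)^2\le B^24^{-|a|}\Big(\sum_{S\subseteq a}\lambda^{|S|}\Big)\Big(\sum_{S\subseteq a}\frac{\lambda^{-|S|}I(S\subseteq b)}{P(S)^2}\Big).$$
Taking expectations,
$$E(g_a-\kappa)^2\le B^2\Big(\frac{1+\lambda}4\Big)^{|a|}\sum_{S\subseteq a}\frac{\lambda^{-|S|}}{P(S)}.\tag{8}$$
Set $\lambda=3$. Then (6) and (8) give $Eg_a^2\le q_a$. By (7),
$$\sum_ap(a)q_a\le1+B^2(4/3)^n\le D.$$

*Version (b).* Fix $y$. Accuracy implies
$$F_x(y)\le(1+1/n)f_x(y),\qquad1-F_x(y)\le(1+1/n)\big(1-f_x(y)\big).$$
Let $Q_y$ be the law of independent Bernoulli variables with means $(f_x(y))_{x\in X'}$. By $L$-dependence and these inequalities, the law of $(z_x(y))_{x\in X'}$ under $\mu$ is pointwise at most
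$$L(1+1/n)^nQ_y\le eL\,Q_y.$$

We have $g_a-1=-\int_0^1H_y\,dy$, where
$$H_y:=\sum_{S\subseteq a\cap b}\frac1{P(S)}\prod_{x\in a\setminus S}f_x(y)\prod_{x\in S}\big(z_x(y)-f_x(y)\big).$$
For fixed $b$, the summands are orthogonal under $Q_y$. Since $f_x\le1$ and $f_x(1-f_x)\le1/4$,
$$E[H_y^2\mid b]\le eL\sum_{S\subseteq a\cap b}\frac{4^{-|S|}}{P(S)^2}.$$
Average over $b$ and apply Jensen's inequality to the integral over $y$. This gives $E(g_a-1)^2\le q_a-1$, so $Eg_a^2\le q_a$ by (6). By (7) with $\lambda=4$,
$$\sum_ap(a)q_a\le1+eL(5/4)^n\le D.$$

*Version (c).* Since $n\ge7k$, we have $\lambda\ge3$ and $1/\lambda\le3k/n$. As $|a|\le k$, inequalities (6) and (8) give $Eg_a^2\le q_a$.

For $1\le i\le k$, we have $\binom n{i-1}/\binom ni\le1/(2\lambda)$. Also, $P(S)=0$ when $|S|>k$. The equality in (7) thus yields
$$\sum_ap(a)q_a\le1+4^{-k}(1+1/\lambda)^k\sum_{i=0}^k\binom n{k-i}\lambda^i\le1+2e^{3k^2/n}\binom nk4^{-k}.$$
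This is at most $D$, because $\binom nk\ge(n/k)^k\ge4^k$. □

**Lemma 3.** *Suppose that $\mathcal A$ contains an objectively optimal bundle, that its members cost at most $1$, and that (5) holds for every $p$ with full support. Then the expected sum of gaps over a term of length $T$ is at most $6\sqrt{\Lambda DT}$.*

*Proof.* Gaps within $\mathcal A$ are at most $2$. If $\eta>1$, then $T<\Lambda/D\le\Lambda D$, and the bound $2T$ suffices. Assume therefore that $\eta\le1$.

Let $G_a:=\hat g_a-c(a)$. I claim that in every period, with expectations conditional on the past,
$$\eta G_a\le1,\qquad r(a,\mu)\le EG_a\le r(a,\mu)+\eta q_a,\qquad EG_a^2\le4q_a.\tag{9}$$

If $\eta q_a>1$, then $G_a=1-c(a)\in[0,1]$. All three claims follow from $u(a,\mu)\in[0,1]$ and $q_a\ge1$.

If $\eta q_a\le1$, then $\eta G_a\le1/2+\eta/2\le1$. The inequality $\max\{|g|-M,0\}\le g^2/(4M)$, with $M=1/(2\eta)$, gives
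$$|E\bar g_a-u(a,\mu)|\le\eta q_a/2.$$
This proves the second claim. For the third, $|\bar g_a|\le|g_a|$ and $|\eta q_a/2-c(a)|\le1$, so $EG_a^2\le(\sqrt{q_a}+1)^2\le4q_a$.

Now index the periods of the term by $t$, and let $a^*\in\mathcal A$ be objectively optimal. The updating rule and the bound $e^x\le1+x+x^2$ for $x\le1$ imply
$$\begin{aligned}\eta\sum_tG_{a^*t}-\Lambda&\le\ln\Big(\frac1{|\mathcal A|}\sum_ae^{\eta\sum_tG_{at}}\Big)\\&=\sum_t\ln\sum_ap_t(a)e^{\eta G_{at}}\\&\le\sum_t\sum_ap_t(a)\big(\eta G_{at}+\eta^2G_{at}^2\big).\end{aligned}$$
Take expectations and apply (9) and (5). The expected sum of gaps is at most $\Lambda/\eta+5\eta DT=6\sqrt{\Lambda DT}$. □

**Proof of Propositions 1 and 3.** Let $R_T:=E\sum_{t<T}\Delta(a_t,\mu)$. If term $j$ or its probation begins within the first $T$ periods, then $2^j\le T$. Gaps are non-negative. In versions (a), (c), and (d), Lemmas 2 and 3 therefore give
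$$R_T\le6\sqrt{\Lambda D}\sum_{j:\,2^j\le T}2^{j/2}\le21\sqrt{\Lambda DT}.\tag{10}$$

For version (b), I use the inequality of Massart (1990). It states that the empirical distribution function $\hat F$ of $N$ independent draws from $F$ satisfies
$$\Pr\Big(\sup_y|\hat F(y)-F(y)|>\epsilon\Big)\le2e^{-2N\epsilon^2}.$$
By a union bound, probation $j$ is inaccurate with probability at most $2ne^{-N_j/(2n^2)}\le2^{-j}$. That event adds at most $2$ to the expected sum of gaps in term $j$. Conditional on any accurate probation, Lemmas 2 and 3 apply. Each period of probation has a gap of at most $n+1\le2n$.

Thus (10) holds for version (b) after adding
$$(1+\log_2T)\big(4n^3\ln(2nT)+2n+2\big)\le12n^3\ln^2(3nT).\tag{11}$$

Let $\tau$ have distribution $\Pr(\tau=T)=(1-\alpha)\alpha^{T-1}$ for $T\ge1$. Then
$$\ell_\alpha(\sigma,\mu)=(1-\alpha)\,ER_\tau,\qquad E\tau=\frac1{1-\alpha}.$$
The right sides of (10) and (11) are concave on $T\ge1$. Jensen's inequality gives
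$$\ell_\alpha(\sigma,\mu)\le21\sqrt{\Lambda D(1-\alpha)},$$
with the additional term $12n^3(1-\alpha)\ln^2(3n/(1-\alpha))$ in version (b). The stated bounds follow by substituting $\Lambda$ and $D$, since
$$21\sqrt{2\ln2}<25,\quad21\sqrt{4\ln2}<35,\quad21\sqrt3<37,\quad21\sqrt{\ln2}<18.$$
Averaging over $\pi$ proves Proposition 1.

Finally, let $M_T$ count the suboptimal choices in the first $T$ periods. There are finitely many bundles, so positive gaps are bounded away from zero, and $EM_T=O(\sqrt T)$. Hence $\sum_jM_{2^j}/2^j$ has finite expectation, and $M_{2^j}/2^j\to0$ almost surely. Since $M_T$ is non-decreasing, $M_T/T\to0$ almost surely. □

The lower bounds use the planted parity of Simchowitz, Jamieson, and Recht (2016). Fix $1\le k\le n-1$ and $0<1-\alpha\le8^{-n}$. Set
$$K:=\binom nk,\qquad\epsilon:=\tfrac14\sqrt{K(1-\alpha)}\le\tfrac14\,2^{-n}\le\frac1{4K}.$$
Let $\mu^0$ be uniform on either $\{0,1\}^n$ or $\{1,2\}^n$. Write $\chi_S(v):=(-1)^{\sum_{x\in S}v_x}$. For each $S$ with $|S|=k$, define
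$$\mu^S(v):=\big(1-\epsilon\chi_S(v)\big)\mu^0(v).$$
The prior $\pi$ gives mass $1/2$ to $\mu^0$ and mass $1/(2K)$ to each $\mu^S$.

Every $\mu^S$ is $(1+\epsilon)$-dependent. It is a product distribution if $k=1$, and it has the same marginals as $\mu^0$ if $k\ge2$.

**Lemma 4.** *Suppose that, for some $h>0$:*

*(i) under $\mu^0$, all bundles of size $k$ are objectively optimal, and all others have a gap of at least $h/4$;*

*(ii) the difference $r(a,\mu^S)-r(a,\mu^0)$ equals $\epsilon h$ for $a=S$, equals zero for the other bundles of size $k$, and never exceeds $\epsilon h$.*

*Then $\ell_\alpha^*(\pi)\ge\frac h{32}\sqrt{K(1-\alpha)}$.*

*Proof.* Under $\mu^S$, bundle $S$ is optimal. Every other bundle has a gap of at least $\min\{\epsilon h,h/4\}=\epsilon h$.

Fix a strategy $\sigma$. Draw an independent date $\theta$ with $\Pr(\theta=t)=(1-\alpha)\alpha^t$ for $t\ge0$, so that $\ell_\alpha(\sigma,\mu)=E\Delta(a_\theta,\mu)$. Let $Q^0$ and $Q^S$ be the laws, under $\mu^0$ and $\mu^S$, of $\theta$ together with the history up to and including the choice $a_\theta$. Put $\beta(a):=Q^0(a_\theta=a)$.

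If $Q^0(|a_\theta|\ne k)\ge1/K$, then (i) gives $\ell_\alpha(\sigma,\mu^0)\ge h/(4K)\ge\epsilon h$.

Suppose instead that $Q^0(|a_\theta|\ne k)<1/K$. The observations from $a$ have the same law under $\mu^0$ and $\mu^S$ unless $S\subseteq a$. When $S\subseteq a$, their relative entropy is $-\frac12\ln(1-\epsilon^2)\le\epsilon^2$. Under $\mu^0$, the expected number of times $a$ is chosen before date $\theta$ is $\alpha\beta(a)/(1-\alpha)$. By the chain rule for relative entropy,
$$\frac1K\sum_S\mathrm{KL}(Q^0\|Q^S)\le\frac{\epsilon^2}{1-\alpha}\cdot\frac1K\sum_S\sum_{a\supseteq S}\beta(a)\le\frac{\epsilon^2}{1-\alpha}\cdot\frac2K=\frac18.$$

Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$. Together with Jensen's inequality and $K\ge2$, it gives
$$\frac1K\sum_SQ^S(a_\theta=S)\le\frac1K+\frac14\le\frac34.$$
The average of $\ell_\alpha(\sigma,\mu^S)$ over $S$ is therefore at least $\epsilon h/4$.

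In either case, the loss averaged under $\pi$ is at least $\epsilon h/8$. □

**Proof of Proposition 2.** *(a)* Let $V=\{0,1\}^n$, $h=2^{-k}$, and $c_x=3h/4$. A bundle of size $j$ has
$$r(a,\mu^0)=1-2^{-j}-3hj/4.$$
Adding a tool changes this by at least $h/4$ when $j<k$, and by at most $-h/4$ when $j\ge k$. This proves (i). Condition (ii) follows from
$$r(a,\mu^S)-r(a,\mu^0)=\epsilon\,2^{-|a|}I(S\subseteq a).$$
Lemma 4 gives the bound, and (i) and (ii) show that every objectively optimal bundle has $k$ tools.

The $n+1$ numbers $\binom nk4^{-k}$, for $k=0,\ldots,n$, sum to $(5/4)^n$. For $n\ge6$, the first and last are smaller than the one with $k=1$. Hence the largest has $1\le k\le n-1$, and it is at least $(5/4)^n/(n+1)$.

*(b)* Let $V=\{0,1,2\}^n$, with $\mu^0$ uniform on $\{1,2\}^n$. Set $k=\lfloor n/2\rfloor\ge3$ and $h=1/(8n^2)$. Define $W(v)=\psi(\sum_xv_x)$, where
$$\psi(s):=h\big[2s(4n-s)+1-(-1)^s\big],\qquad s=0,\ldots,2n.$$
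Then $\psi(0)=0$ and $\psi(2n)=1$. The first differences of $\psi$ are $2h[4n-2s-1+(-1)^s]\ge0$. Its second differences are $-4h[1+(-1)^s]\le0$. Thus $\psi$ is non-decreasing and concave, and $W$ is non-decreasing and submodular.

Let $c_x=h(12n-9k-\frac12)>0$. Under $\mu^0$, the total value of a bundle of size $j$ has mean $3j/2$ and variance $j/4$. Its parity is uniform when $j\ge1$. Hence
$$r(a,\mu^0)=h\Big[\tfrac92k^2-\tfrac92(j-k)^2+I(j\ge1)\Big],$$
which proves (i).

Because $k\ge3$, the function $\chi_S$ is orthogonal under $\mu^0$ to every polynomial of degree at most two. It is also orthogonal to $\chi_a$ for $a\ne S$. Therefore
$$r(a,\mu^S)-r(a,\mu^0)=\epsilon h\,I(a=S),$$
which proves (ii). Lemma 4 and the bound $K\ge2^n/(n+1)$ complete the proof. □

## References

Agrawal, R., Teneketzis, D., and Anantharam, V. (1989). Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: Finite parameter space. *IEEE Transactions on Automatic Control* 34(3):258–267.

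Alon, N., Cesa-Bianchi, N., Dekel, O., and Koren, T. (2015). Online learning with feedback graphs: Beyond bandits. *Conference on Learning Theory*.

Audibert, J.-Y. and Bubeck, S. (2010). Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research* 11:2785–2836.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Berrett, T. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

Chen, W., Hu, W., Li, F., Li, J., Liu, Y., and Lu, P. (2016). Combinatorial multi-armed bandit with general reward functions. *Advances in Neural Information Processing Systems* 29.

Francetich, A. (2014). Dynamic choice over menus. Working paper, Bocconi University.

Francetich, A. and Kreps, D. (2020a). Choosing a good toolkit, I: Prior-free heuristics. *Journal of Economic Dynamics and Control* 111.

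Francetich, A. and Kreps, D. (2020b). Choosing a good toolkit, II: Bayes-rule based heuristics. *Journal of Economic Dynamics and Control* 111.

Graves, T. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization* 35(3):715–743.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19(3):293–325.

Horvitz, D. and Thompson, D. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47:663–685.

Hu, T. and Ghuge, R. (2026). Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

Kocák, T. and Carpentier, A. (2023). Online learning with feedback graphs: The true shape of regret. *International Conference on Machine Learning*.

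Mannor, S. and Shamir, O. (2011). From bandits to experts: On the value of side-observations. *Advances in Neural Information Processing Systems* 24.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18(3):1269–1283.

Pasteris, S., Rumi, A., Vitale, F., and Cesa-Bianchi, N. (2024). Sum-max submodular bandits. *International Conference on Artificial Intelligence and Statistics*.

Simchowitz, M., Jamieson, K., and Recht, B. (2016). Best-of-K bandits. *Conference on Learning Theory*. arXiv:1603.02752.
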